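# UNIVERSALITY OF BAYESIAN INVERSION FOR LOG-NORMAL DIFFUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inversion of $-\nabla\cdot(e^g\nabla P)=f$ from noisy linear observations of $P$ is studied as the number of observations grows. Fix a bounded domain, a source that is smooth and not identically zero on some ball, and any Matérn prior for $g$. We prove that, if the observation functionals may be chosen sequentially, every inference problem generated by a Boolean circuit embeds into this inverse problem, with polynomial overhead and inverse polynomial error. The data are drawn from the model, and no complexity assumption is used. It follows that polynomial-size circuits can compute posterior expectations of linear functionals of $P$, in all such experiments of polynomial size, if and only if one-way functions (in the non-uniform, infinitely-often sense) do not exist. For equispaced point sensors fixed in advance, we prove universality for observations generated by Boolean formulas. In that result the domain is a ball, $f=1$, and the smooth Gaussian prior depends on the embedded problem.

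## 1. Introduction

We consider Bayesian inference for the diffusion problem
$$-\nabla\cdot(K\nabla P)=f\ \text{ in }D,\qquad P|_{\partial D}=0,\qquad K=e^g, \tag{1.1}$$
where $g$ has a Gaussian prior $\gamma$. The data are
$$\delta_i=\mathcal O_i(P)+\vartheta_i,\qquad i=1,\dots,k, \tag{1.2}$$
with linear functionals $\mathcal O_i$ and independent standard normal $\vartheta_i$. Smaller noise is expressed by scaling $\mathcal O_i$. The posterior is
$$\frac{d\gamma^\delta}{d\gamma}(g)\propto\exp\Big(-\frac12\sum_{i=1}^k|\delta_i-\mathcal O_i(P(g))|^2\Big). \tag{1.3}$$

Hoang and Schwab [12] proved that MCMC-FEM computes posterior expectations of linear functionals of $P$ to accuracy $\varepsilon$ with work polynomial in $1/\varepsilon$. Multilevel and quasi-Monte Carlo methods improve the exponent [7, 11, 17]. In these results the observations are fixed, and, as noted in [12, Section 5], the constants degenerate as the noise tends to zero. This leaves open whether any method has work polynomial also in $k$ and in the signal-to-noise ratio.

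For a linear forward map the posterior is Gaussian, and the answer is yes. For (1.1) with random point observations throughout $D$, a sufficiently smooth true coefficient and a suitable prior, Wang [19] obtained polynomial work, building on [15, 16]. Published lower bounds concern other models. Bandeira, Maillard, Nickl and Wang [2] construct regression maps on which local MCMC methods are slow. Barthe [3] encodes spin systems in quadratic forward maps. Closest to the present paper, Gupta, Jalal, Parulekar, Price and Xun [9] build a one-way function into a non-Gaussian prior and deduce that posterior sampling from linear measurements is hard.

We show that (1.1)–(1.3) is a complete problem for Bayesian inference.

* For any fixed Matérn prior, in any dimension, every inference problem generated by a circuit embeds into (1.1)–(1.3) with sequentially chosen functionals (Theorem 4.2). Sequential choice does not change the formula (1.3).
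* For such experiments, posterior expectations can be computed by polynomial-size circuits exactly when every polynomial-size circuit can be efficiently inverted on average (Theorem 4.3).
* With point sensors fixed in advance, universality holds for Boolean formulas, provided the prior may be chosen. The priors used satisfy the assumptions of [12] (Theorem 4.6).

The first result rests on the following mechanism. At high frequencies, $P$ behaves like Gaussian noise with amplitude proportional to $\nabla P$. Linear observations can therefore reveal the length of a vector of two gradient values while revealing essentially nothing else about it. Observing one component as well leaves a hidden sign. Further linear observations evaluate logical gates on these signs without disclosing them.

Section 2 defines experiments and embeddings. Section 3 collects the required properties of (1.1), and Section 4 proves the main results. Two technical proofs are given in Appendices A and B. The constants $c,C>0$ may change from line to line.

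## 2. Bayesian inverse problems with sequential observations

### 2.1. Model of computation

All objects are indexed by an integer $n$, and assertions are meant for large $n$. We write $\mathrm{poly}$ for a quantity bounded by $n^C$. The exponent may depend on parameters already fixed, but never on one chosen later. An *inverse polynomial* is a quantity $n^{-C}$. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Algorithms are families of Boolean circuits, possibly randomized. They may contain constants that depend on $n$. A circuit reads a real number $y$ through $[y]$, the nearest multiple of $2^{-n}$ in $[-2^n,2^n]$.

**Definition 2.1.** A *sequential experiment* is a deterministic circuit which, for $i=1,\dots,k$, computes from $[\delta_1],\dots,[\delta_{i-1}]$ a step function $o_i$ on a uniform grid. It then receives (1.2) with $\mathcal O_i(P)=\int_Do_iP$. At the end it specifies in the same way a vector $Q$ of quantities of interest, each of the form $a+\int_DoP$. The experiment is *polynomial* if the circuit size, the number of grid cells, and all weights and constants are bounded by $\mathrm{poly}$.

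Given $g$, the data have the density $\prod_i(2\pi)^{-1/2}\exp(-\frac12|\delta_i-\mathcal O_i(P)|^2)$. So the posterior is exactly (1.3), with the functionals that were used.

The means in this density are constant on each rounding cell. Averaging it over the cells therefore changes the law of $(g,\delta)$ by a negligible amount in total variation (TV). Hence for every function $\phi$ with $|\phi|\le1$ there is $\bar\phi$ with $|\bar\phi|\le1$ such that
$$\mathbb E[\phi(\delta)H(g,[\delta])]-\mathbb E[\bar\phi([\delta])H(g,[\delta])]\ \text{ is negligible whenever }|H|\le\mathrm{poly}. \tag{2.1}$$

We repeatedly use that $N(y,\sigma^2I)$ and $N(y',\sigma^2I)$ are within $|y-y'|/\sigma$ in TV. For sequential experiments we apply this one observation at a time, coupling the two runs for as long as their data agree.

### 2.2. Embeddings

A *polynomial inference problem* is a polynomial-size circuit which maps a uniformly distributed bit string $s$ to two bit strings: an observation $Y$ and an unknown $\Theta$. The task is to find the law of $\Theta$ given $Y$.

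**Definition 2.2.** Let $Q$ be a vector-valued function of the unknown coefficient and of $[\delta]$. The problem $(Y,\Theta)$ is *embedded with error $\varepsilon$* if it can be coupled with the experiment so that, for polynomial-size circuits $\mathsf{Sim}$ (randomized) and $\mathsf{Dec}$ (deterministic),

* (E1) $([\delta],Y,\Theta)$ is within $\varepsilon$ of $(\mathsf{Sim}(Y),Y,\Theta)$ in TV;
* (E2) $\mathbb P(\mathsf{Dec}([\delta])\ne Y)\le\varepsilon$;
* (E3) $\mathbb E|Q-\Theta|_1\le\varepsilon$.

Let $\bar Q$ be the bit string nearest to $Q$. By (E3), $\mathbb P(\bar Q\neq\Theta)\le2\varepsilon$ and $\mathbb E|Q-\bar Q|_1\le\varepsilon$. An embedding turns any solver for the inverse problem into a solver for $(Y,\Theta)$.

**Proposition 2.3.** *Let $(Y,\Theta)$ be embedded with inverse polynomial error $\varepsilon$.*

(i) *Suppose the law of $\mathsf A([\delta])$ is, on average over $\delta$, within $\varepsilon'$ in TV of the posterior law of $\bar Q$. Then $(Y,\mathsf A(\mathsf{Sim}(Y)))$ is within $\varepsilon'+5\varepsilon$ of $(Y,\Theta)$.*

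(ii) *If $\Theta$ is a single bit, then $\mathbb E\big|\mathbb E[Q|\delta]-\mathbb E[\Theta|Y]\big|\le C\varepsilon$. For every estimator $\hat Q$ with values in $[0,1]$,*
$$\mathbb E\big|\hat Q(\mathsf{Sim}(Y))-\mathbb E[\Theta|Y]\big|\le\mathbb E\big|\hat Q([\delta])-\mathbb E[Q|\delta]\big|+C\varepsilon .$$

*Proof.* For (i), pass successively to $(Y,\mathsf A([\delta]))$, $(\mathsf{Dec}([\delta]),\mathsf A([\delta]))$, $(\mathsf{Dec}([\delta]),\bar Q)$ and $(Y,\Theta)$. The costs are $\varepsilon$, $\varepsilon$, $\varepsilon'$ and $3\varepsilon$.

For (ii), put $m(Y)=\mathbb E[\Theta|Y]$ and let $|\phi|\le1$. Replacing $Q$ by $\bar Q$ and using (2.1), (E2) and (E3), we find
$$\mathbb E\big[\phi(\delta)\big(Q-m(\mathsf{Dec}([\delta]))\big)\big]=\mathbb E\big[\bar\phi([\delta])(\Theta-m(Y))\big]+O(\varepsilon).$$
By (E1), the expectation on the right is within $2\varepsilon$ of $\mathbb E[\bar\phi(\mathsf{Sim}(Y))(\Theta-m(Y))]=0$. Take for $\phi$ the sign of $\mathbb E[Q|\delta]-m(\mathsf{Dec}([\delta]))$ and use (E2). This gives the first assertion, and (E1) then gives the second. □

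## 3. Elliptic equations with Matérn log-coefficients

### 3.1. Setting and a priori bounds

**Assumption 3.1.** *The domain $D\subset\mathbb R^d$, $d\ge1$, is bounded. The source $f\in L^2(D)$ is smooth and not identically zero on an open ball $B_*\subset D$. The field $g$ is centred, stationary and Gaussian, with spectral density $S(\omega)=c_0(\kappa^2+|\omega|^2)^{-\nu-d/2}$, where $c_0,\kappa,\nu>0$.*

The Cameron–Martin space of $g$ is $H^{\nu+d/2}(\mathbb R^d)$. Put $\alpha=\frac12\min(\nu,1)$, and fix a non-integer $t<\nu$ with
$$t_+:=t+\min(t,1)>\nu .$$
Then $t>\alpha$. Hölder norms of $g$ are taken on a fixed cube containing $\bar D$ in its interior. By Fernique's theorem [6], the event $\Omega_n=\{\|g\|_{C^t}\le\log n\}$ holds w.o.p.

Fix concentric balls $B\Subset B'\Subset B''\Subset B_*$ with $f\not\equiv0$ on $B$. The energy estimate and the interior Schauder estimates [8, Chapter 5] give
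$$\|P\|_{H^1_0(D)}+\|P\|_{C^{1+a}(B'')}\le Ce^{C\|g\|_{C^a}},\qquad a\in\{\alpha,t\}. \tag{3.1}$$
For $w\in H_0^1(D)$ with $-\nabla\cdot(e^g\nabla w)=\nabla\cdot F$, they give
$$\|w\|_{C^{1+\alpha/2}(B')}\le Ce^{C\|g\|_{C^\alpha}}\big(\|F\|_{L^2(D)}+\|F\|_{C^{\alpha/2}(B'')}\big). \tag{3.2}$$
To obtain constants of this form, rescale balls of radius $c(1+\|g\|)^{-1/\alpha}$ to unit size and divide the equation by the value of $K$ at the centre.

These estimates hold for any nested balls in $B_*$. Applied to differences, they show that $g\mapsto P$ is continuously differentiable from $C^\alpha$ to $C^1(B')$, and that
$$\|P(\tilde g)-P(g)\|_{C^1(B')}\le\mathrm{poly}\,\|\tilde g-g\|_{C^\alpha}\quad\text{if }g\in\Omega_n,\ \|\tilde g-g\|_{C^\alpha}\le1. \tag{3.3}$$

### 3.2. The law of neighbouring gradient values

Test (1.1) with a function $\varphi\in C_c^\infty(B)$ such that $\int f\varphi\neq0$. This shows $\sup_B|\nabla P|\ge c/n$ on $\Omega_n$. By (3.1), the same bound, with a smaller $c$, holds for the maximum over a fixed grid in $B$ of inverse polynomial spacing.

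A *candidate* is a pair $(x_0,e)$ of a grid point and a coordinate direction. Let $\delta^{(1)}$ consist of the values $\partial_eP(x_0)$ for all candidates, each with Gaussian noise of standard deviation $n^{-3}$. We *select* the candidate whose rounded reading is largest in modulus, breaking ties in a fixed order. W.o.p. it satisfies
$$|\partial_eP(x_0)|\ge n^{-2}. \tag{3.4}$$

Fix a candidate, and let $\mathcal E$ be the event that it is selected. For $n\le N\le\mathrm{poly}$ and small $\rho>0$, put
$$x_i=x_0+i\rho e,\qquad z_i(g)=\partial_eP(x_i),\qquad i=1,\dots,N.$$

**Lemma 3.2.** *For every inverse polynomial $\varepsilon$ there are inverse polynomials $\rho,\eta$, the same for all candidates, with the following property. For $|y|\le N\eta$, the laws of $(\delta^{(1)},z)$ and $(\delta^{(1)},z+y)$, restricted to $\mathcal E$, are within $\varepsilon$ in TV.*

*Proof.* Take $\psi\in C_c^\infty(\{|x|<1/2\})$ with $\psi=-|x|^2/2$ near $0$, and set
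$$h_i=\rho^\nu(\Delta\psi)\big((\cdot-x_i)/\rho\big).$$
By scaling, $\|h_i\|_{H^{\nu+d/2}}\le C$ and $\|h_i\|_{C^\alpha}\le C\rho^{\nu-\alpha}\le C\rho^\alpha$.

Let $g\in\Omega_n$ and $\tilde g=g+\sum_ia_ih_i$ with $|a|\le N$. Write $\tilde K,\tilde P$ for the corresponding coefficient and solution. Let $\dot P$ be the derivative of $P$ at $\tilde g$ in the direction $h_i$. Put $\tilde v=\nabla\tilde P(x_i)$ and
$$\varphi_i=-\rho^{\nu+1}\,\tilde v\cdot(\nabla\psi)\big((\cdot-x_i)/\rho\big).$$
Then $\nabla\cdot(h_i\tilde v+\nabla\varphi_i)=0$. Consequently $-\nabla\cdot(\tilde K\nabla(\dot P-\varphi_i))=\nabla\cdot F$, where
$$F=\tilde Kh_i(\nabla\tilde P-\tilde v)+(\tilde K-\tilde K(x_i))(h_i\tilde v+\nabla\varphi_i).$$
By (3.1), $|F|\le\mathrm{poly}\,\rho^{\nu+\alpha}$ and $[F]_{C^\alpha}\le\mathrm{poly}\,\rho^\nu$. Hence $\|F\|_{C^{\alpha/2}}\le\mathrm{poly}\,\rho^{\nu+\alpha/2}$.

The gradient of $\varphi_i$ equals $\rho^\nu\tilde v$ at $x_i$ and vanishes at the other sites. With $v=\partial_eP(x_0;g)$, the estimates (3.1)–(3.3) therefore give
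$$\big\|D_a\,z(\tilde g)-\rho^\nu vI\big\|\le\mathrm{poly}\,\rho^{\nu+\alpha/2}. \tag{3.5}$$

Now let $\xi\sim N(0,I_N)$ be independent of $g$, and put $g^\xi=g+\varepsilon_0\sum_i\xi_ih_i$ with $\varepsilon_0\le1$. We make three replacements.

1. By the Cameron–Martin theorem, replacing $g$ by $g^\xi$ costs at most $CN\varepsilon_0$ in TV.
2. By (3.3), we may keep $z(g^\xi)$ but generate $\delta^{(1)}$ from $g$, at a cost $\mathrm{poly}\,\rho^\alpha$. On $\mathcal E$ we may then assume $|v|\ge n^{-2}$, by (3.4).
3. Given such a $g$, apply Lemma 7.1 with $T=N$ to $\xi\mapsto(z(g^\xi)-z(g))/(\varepsilon_0\rho^\nu v)$. By (3.5), replacing $z(g^\xi)$ by $z(g)+\varepsilon_0\rho^\nu v\xi$ costs $\mathrm{poly}\,\rho^{\alpha/2}$.

A shift by $y$ changes the resulting law by at most $n^2|y|/(\varepsilon_0\rho^\nu)$. It remains to choose $\varepsilon_0$, then $\rho$, then $\eta$ small enough. □

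### 3.3. High-frequency observations

Fine oscillations of a Gaussian process reveal its local variance, as in the theorem of Lévy and Baxter [4]. We need a quantitative version for $P$ which also limits what else is revealed.

**Proposition 3.3.** *Let the sites $x_i$ be as above, with inverse polynomial $\rho$. Let $R\le\mathrm{poly}$, and let $\zeta$ be an inverse polynomial. There are functions $o_{ir}\in C_c^\infty(D)$, $i\le N$, $r\le R$, with $\|o_{ir}\|_{C^1}\le\mathrm{poly}$, and a coupling of $g$ with a field $g^*\sim\gamma$ and an array $(Z_{ir})$, such that:*

(i) *the $Z_{ir}$ are independent standard normal variables, independent of $g^*$;*

(ii) *w.o.p., $\|P(g)-P(g^*)\|_{C^1(B')}\le\zeta$ and*
$$\Big|\int_Do_{ir}P(g)-z_i(g^*)Z_{ir}\Big|\le\zeta\quad\text{for all }i,r.$$

The proof is given in Appendix A.

### 3.4. Simulation of the forward problem

**Lemma 3.4.** *For every polynomial sequential experiment and every inverse polynomial $\varepsilon$, there is a polynomial-size circuit which maps uniform bits to a pair $(\tilde\delta,\tilde Q)$ with the following property. Under a suitable coupling, $\tilde\delta=[\delta]$ and $|\tilde Q-Q|\le\varepsilon$ with probability at least $1-\varepsilon$.*

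*Proof.* Let $g\in\Omega_n$. Let $K_h$ be the multilinear interpolant of $K$ on a grid of width $h$, and let $P_h$ solve (1.1) with coefficient $K_h$. Then $n^{-1}\le K_h\le n$ and $\|P-P_h\|_{H_0^1}\le\mathrm{poly}\,h^\alpha$. Moreover
$$-\Delta P_h=(f+\nabla K_h\cdot\nabla P_h)/K_h$$
has $L^2$ norm at most $\mathrm{poly}/h$.

The Dirichlet eigenvalues of $D$ satisfy $\lambda_m\ge cm^{2/d}$. By Céa's lemma, the Galerkin approximation $\tilde P$ of $P_h$ in the span of the first $m$ eigenfunctions has error at most $\mathrm{poly}\,h^{-1}m^{-1/d}$. Any inverse polynomial accuracy is thus reached with $1/h,m\le\mathrm{poly}$.

The circuit stores, to polynomially many digits, a square root of the covariance matrix of the nodal values of $g$. It also stores the stiffness matrices of the nodal hat functions, the load vector, and the cell integrals of the eigenfunctions. It samples the nodal values and solves the Galerkin system, whose condition number is at most $\mathrm{poly}$. It then runs the experiment on $\tilde P$, generating the normal variables to accuracy $2^{-2n}$. The coupling of Section 2.1 gives the assertion. □

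## 4. Universality and complexity

### 4.1. Hidden bits

**Proposition 4.1.** *Let Assumption 3.1 hold, let $n\le M\le\mathrm{poly}$, and let $\varepsilon$ be an inverse polynomial. There is a polynomial experiment in three rounds, with data $\delta^0$ and quantities of interest $b_1(P),\dots,b_M(P)$, such that the bits $\beta_j=\mathbf 1\{b_j(P)>1/2\}$ satisfy*
$$\mathbb E\max_j|b_j(P)-\beta_j|\le\varepsilon .$$
*Moreover $(\delta^0,\beta)$ is within $\varepsilon$ in TV of $(\delta^0,\beta')$, where $\beta'$ is uniform on $\{0,1\}^M$ and independent of $\delta^0$.*

*Proof.* The first round collects $\delta^{(1)}$ and selects a candidate. We fix a candidate and bound all errors on its event $\mathcal E$ by $C\varepsilon_1$, where $\varepsilon_1$ is an arbitrary inverse polynomial. This suffices, because there are only polynomially many candidates. Let $N=2M$, and take $\rho,\eta$ from Lemma 3.2 with tolerance $\varepsilon_1$.

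*Step 1: an ideal experiment.* Suppose that gradient values can be observed directly. The second round observes $\hat z=z+\eta\vartheta$. Split $z,\hat z,\vartheta$ into consecutive pairs $z^j,\hat z^j,\vartheta^j\in\mathbb R^2$. Let $w_j=\hat z^j/|\hat z^j|$, and let $w_j^\perp$ be its rotation by a right angle. Put
$$r_j=w_j\cdot z^j=|\hat z^j|-\eta\,w_j\cdot\vartheta^j,\qquad X_j=\eta^{-1}w_j^\perp\cdot z^j=-w_j^\perp\cdot\vartheta^j. \tag{4.1}$$
Once $\hat z$ is known, both are linear functionals of $P$, and $|z^j|^2=r_j^2+\eta^2X_j^2$.

The third round observes, with noise of standard deviation $\sigma$, the numbers
$$r_j\qquad\text{and}\qquad z_{2j-1}Z_{2j-1,r}+z_{2j}Z_{2j,r},\quad r\le R. \tag{4.2}$$
Here $Z$ is a standard normal array independent of everything else. Call the readings $\delta_j$ and $\delta_{jr}$. Given the field and the first two rounds, the $\delta_{jr}$ are independent with law $N(0,r_j^2+\eta^2X_j^2+\sigma^2)$. So the conditional law of the third round depends only on $(r_j,|X_j|)_j$.

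*Step 2: the signs are hidden.* Apply Lemma 3.2 conditionally on $\vartheta$. On $\mathcal E$, the law of $(\delta^{(1)},\hat z,\vartheta)$ is within $2\varepsilon_1$ of one under which $\vartheta$ is standard normal and independent of $(\delta^{(1)},\hat z)$.

Under that law, (4.1) shows that the $X_j$ are independent standard normal variables, independent of $(\delta^{(1)},\hat z,r)$. By Step 1, their signs are then uniform and independent of all the data. Also, with $\tau=\varepsilon_1/M$, the event $\mathcal E\cap\{\min_j|X_j|<2\tau\}$ has probability at most $C\varepsilon_1$.

*Step 3: the magnitudes are known.* Put
$$\hat X_j=\eta^{-1}\Big(\frac1R\sum_r\delta_{jr}^2-\delta_j^2\Big)_+^{1/2},\qquad b_j(P)=\frac12+\frac{X_j}{2\max(\hat X_j,\tau)} .$$
W.o.p. the bracket differs from $\eta^2X_j^2$ by at most $\mathrm{poly}\,(R^{-1/2}+\sigma)$. Choose $R$ and $\sigma$ so that $|\hat X_j-|X_j||\le\varepsilon_1\tau$ w.o.p. Then, w.o.p., $|b_j(P)|\le2$, and
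$$|b_j(P)-\mathbf 1\{X_j>0\}|\le\varepsilon_1\quad\text{whenever }|X_j|\ge2\tau .$$
Together with Step 2, this proves both assertions for the ideal experiment.

*Step 4: implementation.* Let $\zeta$ be an inverse polynomial, chosen last. Replace the second expression in (4.2) by $\int(o_{2j-1,r}+o_{2j,r})P$, with the functions of Proposition 3.3. Replace each gradient value by a mollified one, and then all smooth weights by step functions. By (3.1), the errors on $\Omega_n$ can be made smaller than $\zeta$ with polynomial grids and weights.

The coefficients are computed from rounded data and clipped at a polynomial bound. W.o.p. this has a negligible effect, since $|\hat z^j|\ge n^{-2}/2$ by (3.4).

Use the coupling of Proposition 3.3, and compare this experiment for $g$ with the ideal experiment for $(g^*,Z)$. While their data agree, the means of the next observation differ by at most $\mathrm{poly}\,\zeta$, w.o.p. So the two runs can be coupled to give the same data except with probability $\mathrm{poly}\,\zeta$. Their values of $b_j$ then differ by at most $\mathrm{poly}\,\zeta$.

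Even if the coupling fails, $|b_j(P)|$ is w.o.p. bounded by a polynomial independent of $\zeta$. Negligible events contribute negligibly to the expectation, by (3.1) and the Cauchy–Schwarz inequality. For small $\zeta$, all additional errors are therefore at most $\varepsilon_1$. □

### 4.2. Evaluation of circuits

The next proof extracts a parity from a sum masked by a long random integer. This device comes from secure computation; see [5, 18].

**Theorem 4.2.** *Let Assumption 3.1 hold. For every polynomial inference problem and every inverse polynomial $\varepsilon$, there is a polynomial sequential experiment for (1.1) in which the problem is embedded with error $\varepsilon$. The quantities of interest are affine functionals of $P$. For a circuit of NAND gates, the number of rounds is at most its depth plus four.*

*Proof.* Let the circuit have $m$ inputs and $G$ NAND gates. Choose $p$ with $2^p\le\mathrm{poly}$ and $G2^{1-p}\le\varepsilon/4$. Apply Proposition 4.1 with $M\ge m+pG$ and a tolerance $\varepsilon_1$ to be fixed below. Couple $\beta$ with a uniform string $\beta'$, independent of $\delta^0$, so that $\mathbb P(\beta\ne\beta')\le\varepsilon_1$. Then
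$$\mathbb E\max_j|b_j(P)-\beta'_j|\le2\varepsilon_1. \tag{4.3}$$
Take $s=(\beta_1',\dots,\beta_m')$ as the input of the circuit. This defines $(Y,\Theta)$.

We assign to each wire $w$ an affine combination $\ell_w$ of the $b_j$. The $j$-th input wire receives $b_j$. For a gate with input wires $w_1,w_2$, take $p$ unused functionals, written $b_{(0)},\dots,b_{(p-1)}$. Observe
$$\ell_{w_1}+\ell_{w_2}+\sum_{i<p}2^ib_{(i)} \tag{4.4}$$
with noise of standard deviation $1/n$, and let $y$ be the integer nearest to the reading. Put $x=b_{(0)}$ if $y$ is even, and $x=1-b_{(0)}$ if $y$ is odd. Assign to the output wire
$$\ell_w=1-\tfrac12(\ell_{w_1}+\ell_{w_2}-x). \tag{4.5}$$
Each gate increases the largest $\ell^1$ norm of a coefficient vector by at most $2$. Gates of equal depth are treated in one round. In a last round we observe the functionals of the wires of $Y$, again with noise $1/n$. The vector $Q$ consists of the functionals of the wires of $\Theta$.

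Suppose first that each $b_j(P)$ is replaced by $\beta'_j$. W.o.p. every noise term is smaller than $1/4$. We claim that each $\ell_w$ then equals the value of the wire $w$ on input $s$. By induction, (4.4) gives
$$y=w_1+w_2+U,$$
where $U$ has the binary digits $\beta'_{(i)}$. Thus $x=w_1\oplus w_2$, and (4.5) equals $1-w_1w_2$. This proves the claim. In particular $Q=\Theta$, and rounding the last readings returns $Y$. This rounding defines $\mathsf{Dec}$.

The masks $U$ are uniform on $\{0,\dots,2^p-1\}$. They are independent of each other and of $(\delta^0,s)$. A shift by $w_1+w_2\le2$ changes the law of a mask by at most $2^{1-p}$. So, jointly with $s$ and up to $\varepsilon/4$ plus a negligible amount in TV, the data consist of:

* $\delta^0$, which is independent of $s$;
* independent uniform integers, plus noise;
* the bits of $Y$, plus noise.

The circuit $\mathsf{Sim}$ generates the first item by Lemma 3.4, and the other two directly.

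Finally restore $b_j(P)$. By (4.3), this changes the joint law of the data and $s$ by at most $\mathrm{poly}\,\varepsilon_1$. It also gives $\mathbb E|Q-\Theta|_1\le\mathrm{poly}\,\varepsilon_1$. These polynomials do not depend on $\varepsilon_1$, so (E1)–(E3) hold for small $\varepsilon_1$. □

### 4.3. Complexity of posterior expectations

Consider the following statement.

**(I)** *For every polynomial-size family of circuits $F_n$, there is a polynomial-size randomized family which, for all large $n$, finds a preimage of $F_n(x)$ with probability at least $1/2$, where $x$ is uniform.*

The failure of (I) is the existence of one-way functions in the non-uniform, infinitely-often sense. Any one-way function secure against polynomial-size circuits refutes (I).

We use the reductions of Yao [20] and of Impagliazzo and Luby [13] in the following form. *If (I) holds, then for every polynomial-size family $F_n$ and every inverse polynomial $\varepsilon$ there is a polynomial-size randomized family $\mathsf I$ such that $(F_n(x),\mathsf I(F_n(x)))$ is within $\varepsilon$ of $(F_n(x),x)$ in TV.*

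**Theorem 4.3.** *Fix $D$, $f$ and a prior satisfying Assumption 3.1. Then (I) is equivalent to the following statement.*

**(T)** *For every polynomial sequential experiment with a scalar quantity of interest $Q$, and every inverse polynomial $\varepsilon$, there is a polynomial-size randomized family $\hat Q$ such that, for all large $n$,*
$$\mathbb E\big|\hat Q([\delta])-\mathbb E^{\gamma^\delta}[Q]\big|\le\varepsilon .$$

*Proof.* Assume (T), and let $F_n$ have $m$ inputs. By padding, we may take $m$ to be a power of two. For uniform $x$ and uniform $j\le m$, consider
$$Y=(F_n(x),j,x_1,\dots,x_{j-1}),\qquad\Theta=x_j .$$
Theorem 4.2, (T) and Proposition 2.3(ii) give a polynomial-size estimator of $\mathbb E[\Theta|Y]$ with values in $[0,1]$ and mean error at most $1/(2m)$.

As in [14], generate a preimage bit by bit from these estimates. Exact conditional probabilities would produce a uniform preimage. Couple the two procedures until they first differ. The probability that they differ is at most the sum over $j$ of the mean errors, which is at most $1/2$. Hence (I) holds.

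Conversely, assume (I). Choose $T\le\mathrm{poly}$ with $T\geq1$ and $|Q|\le T$ w.o.p. Clipping $Q$ to $[-T,T]$ has a negligible effect in $L^1$. Take $(\tilde\delta,\tilde Q)$ from Lemma 3.4 with tolerance $\varepsilon_1$, and clip $\tilde Q$ in the same way. Put $\tilde m(y)=\mathbb E[\tilde Q|\tilde\delta=y]$, with the value zero off the support of $\tilde\delta$. For $|\phi|\le1$, (2.1) and Lemma 3.4 give
$$\mathbb E\big[\phi(\delta)(Q-\tilde m([\delta]))\big]=\mathbb E\big[\bar\phi(\tilde\delta)(\tilde Q-\tilde m(\tilde\delta))\big]+O(T\varepsilon_1)=O(T\varepsilon_1).$$
Thus $\mathbb E|\mathbb E[Q|\delta]-\tilde m([\delta])|\le CT\varepsilon_1$.

Let $\mathsf I$ be the inverter, with tolerance $\varepsilon_1$, of the circuit that produces $\tilde\delta$. Run it independently $R$ times on $[\delta]$, and average the resulting values of $\tilde Q$. The average is within $CT(\varepsilon_1+R^{-1/2})$ of $\tilde m([\delta])$ in $L^1$. Suitable choices of $\varepsilon_1$ and $R$ give (T). □

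Under the usual cryptographic assumption, (T) fails already at constant accuracy.

**Corollary 4.4.** *Let Assumption 3.1 hold, and suppose there is a one-way function secure against polynomial-size circuits for all large $n$. Then there is a polynomial sequential experiment with a scalar $Q$ such that $\mathbb E|Q-\mathbb E^{\gamma^\delta}[Q]|\to0$, whereas every polynomial-size estimator satisfies*
$$\liminf_{n\to\infty}\mathbb E\big|\hat Q([\delta])-\mathbb E^{\gamma^\delta}[Q]\big|\ge\tfrac12 .$$
*The constant estimator $1/2$ attains this bound.*

*Proof.* By [10], there is a length-doubling pseudorandom generator secure against polynomial-size circuits. Let $\Theta$ be a fair bit. Let $Y$ be pseudorandom if $\Theta=1$, and uniform otherwise. Then $Y$ determines $\Theta$ up to negligible error, but no polynomial-size circuit estimates $\Theta$ with mean absolute error below $\frac12-o(1)$. Apply Theorem 4.2 with $\varepsilon=1/n$, and then Proposition 2.3(ii). Since $\mathbb E^{\gamma^\delta}[Q]-\Theta\to0$ in $L^1$, it suffices to consider estimators clipped to $[0,1]$. □

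### 4.4. Point sensors fixed in advance

We now remove the sequential choice and let the prior vary instead. The following lemma reveals a Boolean function of the signs of four Gaussian variables through a polynomial of bounded degree.

Let $F:\{\pm1\}^4\to\{\pm1\}$ be extended multilinearly to $\mathbb R^4$. Let $W,V\in\mathbb R^4$ and $G,G'\in\mathbb R$ be independent and standard normal. For $x\in\mathbb R^4$ and $\Lambda\ge1$, put
$$E=\sum_{i=1}^4\big[(W_i^2-1)^2+(V_i^2-W_ix_i)^2\big],$$
$$y=F(W)+(\Lambda E)^5G+G',\qquad y^\circ=F(\operatorname{sign}x)+(\Lambda E)^5G+G'. \tag{4.6}$$
The law of $E$ depends only on $(|x_i|)_i$. The variable $y$ is a polynomial of degree $21$ in the $14$ variables $x,W,V,G,G'$.

**Lemma 4.5.** *Let $A\ge3$ and $A^{-1}\le|x_i|\le\log A$ for all $i$. Then $y$ and $y^\circ$ are within $A^C\Lambda^{-9/2}$ in TV. With $\phi(y)=ye^{-y^2}$,*
$$F(\operatorname{sign}x)\,\mathbb E\phi(y^\circ)\ge A^{-C}\Lambda^{-4},\qquad\mathbb E\phi(y^\circ)^2\le A^C\Lambda^{-4}.$$

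The proof is given in Appendix B.

We also use a theorem of Applebaum, Ishai and Kushilevitz [1]. *If $Y(s)$ is computed by Boolean formulas of polynomial size, there is a polynomial-size map $\hat Y(s,s')$, each output bit of which depends on at most four input bits, with two properties. One polynomial-size circuit recovers $Y(s)$ from $\hat Y(s,s')$. Another, given $Y(s)$, samples the law of $\hat Y(s,s')$ for uniform $s'$.*

**Theorem 4.6.** *Let $D$ be the unit ball of $\mathbb R^d$, let $f=1$, and fix an integer $r\ge2$. Consider a polynomial inference problem whose observation $Y$ is computed by Boolean formulas of polynomial size, and let $\varepsilon$ be an inverse polynomial. Then there are $J,k\le\mathrm{poly}$, an inverse polynomial $\sigma$, and functions $\psi_j\in C_c^\infty(D)$ with $\|\psi_j\|_{C^r}\le j^{-r}$, such that the problem is embedded with error $\varepsilon$ in*
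$$g=\sum_{j\le J}u_j\psi_j,\quad u\sim N(0,I_J),\qquad\delta_i=P\Big(\big(1-\tfrac i{2k}\big)e_1\Big)+\sigma\vartheta_i,\quad i\le k .$$
*The string $s$ consists of the signs of the first coordinates of $u$, and $Q=\Theta(s)$.*

These priors satisfy Assumptions 3.1, 4.3 and 4.5 of [12], with constants independent of $n$.

*Proof. Step 1: polynomial observations.* Let $(s,s')$ be the signs of the first coordinates of $u$. Choose $A\le\mathrm{poly}$ so that all their moduli lie in $[A^{-1},\log A]$, except with probability $\varepsilon/8$. For each bit of $\hat Y$, form $T=\lceil\Lambda^{17/4}\rceil$ copies of $y$ in (4.6), using new coordinates of $u$ for $W,V,G,G'$ in each copy. Call these polynomials $\pi_1(u),\dots,\pi_M(u)$.

By Lemma 4.5, replacing every $y$ by $y^\circ$ costs $\mathrm{poly}\,\Lambda^{-1/4}$ in TV, jointly with $(s,s')$. The $y^\circ$ can be sampled from $\hat Y$, because the moduli are independent of the signs. Hence they can be sampled from $Y$.

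Conversely, consider the average of $\phi(y^\circ)$ over the copies belonging to one bit of $\hat Y$. By Chebyshev's inequality, it has the sign of that bit and modulus at least $\frac12A^{-C}\Lambda^{-4}$, except with probability $\mathrm{poly}\,\Lambda^{-1/4}$.

For a large polynomial $\Lambda$, the observation $\pi(u)$ therefore satisfies (E1) and (E2) with error $\varepsilon/2$. Since $\phi$ is Lipschitz, the decoder tolerates a sufficiently small inverse polynomial perturbation of $\pi(u)$.

*Step 2: the prior.* We take $g$ radial. In the variable $m=|x|^2/(2d)$, the solution satisfies $dP/dm=-e^{-g}$. Put $k=2M$. The sensors divide $\frac12\le|x|\le1$ into $k$ cells, and the increment of $P$ across cell $i$ is the integral of $e^{-g}\,dm$ over that cell. Let $\Delta_i$ be this increment minus its value for $g=0$.

Fix $0\le\chi\in C_c^\infty(0,1)$ with $\chi\not\equiv0$. In each cell we use a bounded number of disjoint subcells of $m$-length $\mu=c/k$. To *place* a linear form $L(u)$ in a cell means to set $g=-L(u)\chi((m-m_0)/\mu)$ on an unused subcell $(m_0,m_0+\mu)$. This adds $\Psi(L(u))$ to $\Delta_i$, where
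$$\Psi(a)=\mu\int_0^1(e^{a\chi}-1).$$
Outside the subcells, $g=0$.

Powers of linear forms span the homogeneous polynomials. So $\pi_l-\pi_l(0)$ is a sum of a bounded number of terms $\lambda L(u)^q$, where $1\le q\le21$, $|\lambda|\le\mathrm{poly}$, and $L$ has bounded coefficients. Let $\theta$ be a small inverse polynomial. For each term put
$$a(u)=\Big(\theta^{42}|\lambda|\Big/\int\chi^q\Big)^{1/q}L(u).$$
W.o.p., $|a(u)|\le\mathrm{poly}\,\theta^2$. For each $I\subset\{1,\dots,q\}$, place $|I|\,a(u)$ in cell $2l$ if $(-1)^{q-|I|}\lambda>0$, and in cell $2l-1$ otherwise. The contribution of the term to $\Delta_{2l}-\Delta_{2l-1}$ is
$$\operatorname{sign}(\lambda)\,\mu\int_0^1(e^{a(u)\chi}-1)^q=\mu\theta^{42}\lambda L(u)^q+O(\mathrm{poly}\,\theta^{44}).$$
Finally, take a new coordinate $\xi_l$ of $u$ and place $\theta\xi_l$ in both cells. W.o.p.,
$$\Delta_{2l-1}=\Psi(\theta\xi_l)+R_l,\qquad\Delta_{2l}=\Delta_{2l-1}+\mu\theta^{42}\big(\pi_l(u)-\pi_l(0)\big)+O(\mathrm{poly}\,\theta^{44}), \tag{4.7}$$
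where $R_l$ does not depend on the $\xi$'s and $|R_l|\le\mathrm{poly}\,\theta^2$. The resulting functions satisfy $\|\psi_j\|_{C^r}\le\mathrm{poly}\,\theta$, which is at most $J^{-r}$ for small $\theta$.

*Step 3: simulation and decoding.* Take $\sigma=\theta^{43}$. The data are partial sums of the $\Delta_i$, plus known constants and noise. By (4.7), they determine $\pi(u)$ up to $\mathrm{poly}\,\theta$, w.o.p. This gives (E2).

Dropping the remainder in (4.7) costs $\mathrm{poly}\,\theta$ in TV. By Lemma 7.1 with $N=1$ and $T=n$, so does replacing $\Psi(\theta\xi_l)$ by $\theta\Psi'(0)\xi_l$. Removing the shifts $R_l$ then costs another $\mathrm{poly}\,\theta$. These bounds hold jointly with all coordinates of $u$ other than the $\xi_l$. The remaining data can be sampled from $\pi(u)$ alone, which gives (E1). Condition (E3) holds by definition. □

Integer multiplication is computed by formulas of polynomial size. By Proposition 2.3(i), a polynomial-size posterior sampler for the problems of Theorem 4.6, accurate to any inverse polynomial in TV, would therefore factor products of two random primes of equal length.

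## 5. Concluding Remarks

For fixed observations, the work bounds of [12] are polynomial in $1/\varepsilon$. Theorems 4.2 and 4.3 identify what a bound polynomial also in the number and precision of the observations would require. Even for a single Matérn prior and for data drawn from the model, a method that covers sequential experiments would solve every polynomial inference problem. Such methods exist, as circuit families, exactly when (I) holds. The nonlinearity of $g\mapsto P$ is essential here, since the linearized problem has a Gaussian posterior under every sequential design.

The polynomial exponents in our constructions are large, and we have not optimized them. Theorem 4.2 uses a standard prior with specially chosen functionals, and its quantities of interest depend on the instance. Theorem 4.6 uses standard sensors with a specially chosen prior. We do not know whether universality holds for a Matérn prior without sequential choice, or for a Matérn prior with point sensors. In particular, our results do not conflict with [15, 19].

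## 6. Appendix A: Proof of Proposition 3.3

We may assume $e=e_1$, and we write $y=(y_1,y')$. Put $a=\nu+d/2$. Fix an integer $p\ge2a+t_++2$ and a nonzero $\chi\in C_c^\infty(\{|y|<1\})$, and set $\varphi_0=\partial_1^p\chi$. For a large $L$ and a small $h$, define
$$\varphi(y)=h^{-d}L^{1-d}\varphi_0\big(y_1/h,\;y'/(Lh)\big).$$
This function is supported in $|y|\le Lh$ and annihilates polynomials of degree less than $p$. It satisfies $\|\nabla\varphi\|_{L^1}\le C/h$.

Let $\varphi_{ir}$ be its translate to $y_{ir}=x_i+rLh\,e_1$. We require $(R+1)Lh\le\rho$, so that these points are at least $Lh$ apart. Put
$$\tau^2=\operatorname{Var}\langle\varphi,\partial_1g\rangle,\qquad\tilde Z_{ir}=\tau^{-1}\langle\varphi_{ir},\partial_1g\rangle,\qquad o_{ir}=-\tau^{-1}\Delta\varphi_{ir}.$$

*Step 1: Gaussian estimates.* Substitute $\omega=(\xi_1/h,\xi'/(Lh))$ in the spectral integrals. Then $S(\omega)=h^{2a}s(\xi)$, where, uniformly in $h\le1\le L$,
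$$c(1+|\xi|^2)^{-a}\le s(\xi)\le C|\xi_1|^{-2a},\qquad|\partial_1s(\xi)|\le C|\xi_1|^{-2a-1}.$$
Since $\hat\varphi_0=(i\xi_1)^p\hat\chi$, all the resulting integrals converge uniformly in $h$ and $L$. We obtain
$$\tau^2=h^{2\nu-2}L^{1-d}\int\xi_1^2|\hat\varphi_0|^2s\,d\xi\asymp h^{2\nu-2}L^{1-d}, \tag{6.1}$$
and, in the same way,
$$\operatorname{Var}\langle\varphi,\partial_lg\rangle\le C\tau^2L^{-2},\qquad l\ge2. \tag{6.2}$$

For two distinct points $y_{ir}$, the covariance integral contains a factor $e^{i\xi_1b}$ with $|b|\ge L$. One integration by parts in $\xi_1$ bounds the covariance of the two normalized variables by $C/L$. So the covariance matrix $\Gamma$ of $\tilde Z$ satisfies
$$\|\Gamma-I\|\le CNR/L. \tag{6.3}$$
The same substitution gives
$$\big\|\mathbb E[g\tilde Z_{ir}]\big\|_{C^\alpha}\le\frac C\tau\int(1+|\omega|)^\alpha|\omega_1||\hat\varphi|S\,d\omega\le Ch^{\nu-\alpha}. \tag{6.4}$$

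*Step 2: the coupling.* For large $L$, put $Z=\Gamma^{-1/2}\tilde Z$. This array is standard normal. By (6.3), $|Z-\tilde Z|\le\mathrm{poly}/L$ w.o.p. Let $Z^*$ be a standard normal array independent of $g$, and define
$$g^*=g+\sum_{i,r}(Z^*_{ir}-Z_{ir})\,\mathbb E[gZ_{ir}].$$
The field $g-\sum Z_{ir}\mathbb E[gZ_{ir}]$ is independent of $Z$. Hence $g^*\sim\gamma$, and $g^*$ is independent of $Z$. This proves (i). By (6.4) and (3.3), w.o.p.,
$$\|P(g)-P(g^*)\|_{C^1(B')}\le\mathrm{poly}\,h^{\nu-\alpha}. \tag{6.5}$$

*Step 3: local expansion.* Let $g\in\Omega_n$ and $x=y_{ir}$. Put $v=\nabla P(x)$, $G=g-g(x)$ and $H=\nabla P-v$. Dividing (1.1) by $K(x)$ gives, in the sense of distributions,
$$-\Delta P=v\cdot\nabla g+\nabla\cdot\mathcal N(G,H)+f/K(x), \tag{6.6}$$
where
$$\mathcal N(G,H)=(e^G-1-G)v+(e^G-1)H .$$

Let $G_0,H_0$ be the Taylor polynomials of $G,H$ at $x$ of degree $\lfloor t\rfloor$. By (3.1), all four functions are bounded by $\mathrm{poly}\,|y-x|^{\min(t,1)}$, and the Taylor remainders are bounded by $\mathrm{poly}\,|y-x|^t$. Since $\mathcal N$ vanishes to second order at the origin,
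$$|\mathcal N(G,H)-\mathcal N(G_0,H_0)|\le\mathrm{poly}\,|y-x|^{t_+}\quad\text{for }|y-x|\le Lh .$$
The function $\mathcal N(G_0,H_0)$ is smooth. It is within $\mathrm{poly}\,|y-x|^{t_+}$ of a polynomial of degree less than $t_+$, and $\nabla\varphi_{ir}$ annihilates this polynomial. Also, $p$ integrations by parts give $|\langle\varphi_{ir},f\rangle|\le Ch^p$.

Testing (6.6) with $\varphi_{ir}/\tau$ and using (6.1), we obtain
$$\Big|\int o_{ir}P-\tau^{-1}v\cdot\langle\varphi_{ir},\nabla g\rangle\Big|\le\mathrm{poly}\,L^{t_++(d-1)/2}\,h^{t_+-\nu}.$$
By (6.2), the components $l\ge2$ of $v$ contribute at most $\mathrm{poly}/L$, w.o.p. By (3.1), $|v_1-z_i(g)|\le\mathrm{poly}\,(RLh)^\alpha$. Combining these bounds with Step 2, w.o.p.,
$$\Big|\int o_{ir}P(g)-z_i(g^*)Z_{ir}\Big|\le\mathrm{poly}\,\Big(L^{-1}+(Lh)^\alpha+h^{\nu-\alpha}+L^{t_++(d-1)/2}h^{t_+-\nu}\Big).$$
The polynomial does not depend on $L$ or $h$. Choose first $L$, and then $1/h$, as sufficiently large powers of $n$. Together with (6.5), this proves (ii). □

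## 7. Appendix B: Two estimates for Gaussian variables

**Lemma 7.1.** *Let $\xi\sim N(0,I_N)$ and $T\ge1$. Let $\Xi:\mathbb R^N\to\mathbb R^N$ be measurable, and continuously differentiable on $\{|\xi|\le T\}$, with $\Xi(0)=0$ and $\|D\Xi-I\|\le\eta$ on that ball. Then $\Xi(\xi)$ and $\xi$ are within $C\eta(N+T^2)+\mathbb P(|\xi|>T)$ in TV.*

*Proof.* We may assume that $\eta(N+T^2)$ is small. Then $\Xi$ is injective on the ball, $|\Xi(\xi)-\xi|\le\eta T$, and $\det D\Xi\ge(1-\eta)^N$. By the change of variables formula, the image of the Gaussian measure restricted to the ball has density at most $1+C\eta(N+T^2)$ relative to the Gaussian measure. The assertion follows. □

*Proof of Lemma 4.5.* Put $s=\operatorname{sign}x$. If $W_is_i>0$, then $|W_i-s_i|\le|W_i^2-1|\le\sqrt E$. Otherwise $|W_i||x_i|\le\sqrt E$ and $1\le|W_i|+|W_i^2-1|$. In both cases
$$|W_i-s_i|\le(2A+1)\sqrt E. \tag{7.1}$$
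Since $F$ is multilinear and $W_i^2\le1+\sqrt E$, it follows that
$$|F(W)-F(s)|\le CA\sqrt E\,(1+E)^{3/4}. \tag{7.2}$$

Next we show that
$$A^{-C}b^4\le\mathbb P(E\le b)\le A^Cb^4,\qquad0<b\le1. \tag{7.3}$$
For the upper bound we may assume $\sqrt b\le1/(4A)$. If $E\le b$, then (7.1) shows that $W_i$ has the sign $s_i$. Hence $|W_i-s_i|\le\sqrt b$ and $W_ix_i\ge3/(4A)$. Given $W_i$, the condition $|V_i^2-W_ix_i|\le\sqrt b$ confines $V_i$ to a set of length $C\sqrt{Ab}$. This proves the upper bound.

For the lower bound, require $|W_i-s_i|\le\sqrt b/12$ and $0\le V_i^2-W_ix_i\le\sqrt b/4$ for all $i$. These conditions imply $E\le b$. As $|x_i|\le\log A$, they define a set of volume at least $A^{-C}b^4$ on which the Gaussian density is at least $A^{-C}$.

Given $(W,V)$, the variables $y$ and $y^\circ$ are normal with the same variance $\tau^2=1+(\Lambda E)^{10}$. Their TV distance is thus at most $\mathbb E[|F(W)-F(s)|/\tau]$. By (7.2), the event $E>1$ contributes at most $CA\Lambda^{-5}$. On $E\le1$, split dyadically according to the size of $\Lambda E$. By (7.2) and (7.3), this part is at most
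$$A^C\sum_{j\ge0}(2^j/\Lambda)^{9/2}\,2^{-5j}\le A^C\Lambda^{-9/2}.$$
This proves the first assertion.

The same splitting gives $\mathbb E\phi(y^\circ)^2\le C\,\mathbb E\tau^{-1}\le A^C\Lambda^{-4}$. Finally, $\phi$ is odd and positive on $(0,\infty)$. So $F(s)\,\mathbb E[\phi(y^\circ)|E]$ is always positive, and it is at least $c$ when $E\le1/\Lambda$. The lower bound in (7.3) completes the proof. □

## References

[1] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.*, 36:845–888, 2006.

[2] A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A*, 381, 2023.

[3] A. Barthe. Bosonic encodings for Hermite-Galerkin discretizations of high-dimensional PDEs and Bayesian inverse problems. arXiv:2608.26268, 2026.

[4] G. Baxter. A strong limit theorem for Gaussian processes. *Proc. Amer. Math. Soc.*, 7:522–527, 1956.

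[5] D. Beaver. Efficient multiparty protocols using circuit randomization. In *CRYPTO*, 1991.

[6] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[7] T. J. Dodwell, C. Ketelsen, R. Scheichl, and A. L. Teckentrup. A hierarchical multilevel Markov chain Monte Carlo algorithm with applications to uncertainty quantification in subsurface flow. *SIAM/ASA J. Uncertain. Quantif.*, 3:1075–1108, 2015.

[8] M. Giaquinta and L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. Edizioni della Normale, second edition, 2012.

[9] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. In *ICML*, 2024. arXiv:2402.12727.

[10] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28:1364–1396, 1999.

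[11] V. H. Hoang, J. H. Quek, and Ch. Schwab. Analysis of a multilevel Markov chain Monte Carlo finite element method for Bayesian inversion of log-normal diffusions. *Inverse Problems*, 36:035021, 2020.

[12] V. H. Hoang and Ch. Schwab. Convergence rate analysis of MCMC-FEM for Bayesian inversion of log-normal diffusion problems. Research Report 2016-19, Seminar for Applied Mathematics, ETH Zürich, 2016.

[13] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, pages 230–235, 1989.

[14] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43:169–188, 1986.

[15] R. Nickl. *Bayesian Non-linear Statistical Inverse Problems*. EMS Press, 2023.

[16] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, 26:1031–1112, 2024.

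[17] R. Scheichl, A. M. Stuart, and A. L. Teckentrup. Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems. *SIAM/ASA J. Uncertain. Quantif.*, 5:493–518, 2017.

[18] B. Schoenmakers and P. Tuyls. Efficient binary conversion for Paillier encrypted values. In *EUROCRYPT*, 2006.

[19] S. Wang. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007, 2026.

[20] A. C. Yao. Theory and applications of trapdoor functions. In *FOCS*, pages 80–91, 1982.
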